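\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Short Convergence Proof for Disturbance-resilient Resource Allocation over Stochastic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the deviation-tracking algorithm of Ding, Zhu, Chen and Guan for distributed resource allocation. Their main theorem asserts linear convergence in mean square under random link failures and decaying disturbances. We give a short proof, which measures the error by the square root of the cost gap at the nearest feasible point. One elementary lemma and one $3\times3$ matrix then treat the disturbed and undisturbed cases together. Two constants in the original stepsize condition are misstated, and we show by examples that the theorem is false unless both are corrected. Our proof covers the whole corrected range of stepsizes and enlarges it. On a family of two-agent networks, the resulting stepsize condition is also necessary.
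\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} economic dispatch and similar tasks, a group of agents must divide a fixed amount of resource at minimum total cost, using only local communication. An allocation is optimal when supply meets demand and all marginal costs agree. The weighted gradient method \cite{xb} equalizes the marginal costs by moving resource between neighbors. Ref.~\cite{nng} analyzes randomized versions, and \cite{do} treats time-varying networks. These methods decrease the total cost at each step, which makes their analysis transparent. However, they conserve the total supply, so they cannot recover once a disturbance makes the state infeasible.

To restore feasibility, Ding, Zhu, Chen and Guan \cite{ding} add a variable that tracks the mismatch between supply and demand. Their main theorem states that the resulting algorithm converges linearly in mean square over networks that are connected in mean. It appears as \cite[Theorem 1]{ding}, and with disturbances as \cite[Theorem 2]{ding}. The proof follows the disagreement among the marginal costs. It linearizes the gradients, estimates a nonsymmetric product of three matrices in two lemmas, and runs one induction for each theorem. However, the contraction claimed in \cite[Lemma 2]{ding} can fail, and the theorem is false with the constants as printed; see Section~V.

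Later works combine mismatch tracking with privacy noise \cite{ding2,wu}. The method of \cite{wu} is a dual iteration on a fixed network, also analyzed by induction. We have not been able to consult the text of \cite{ding2}. We know of no other proof of the theorem of \cite{ding}.

This paper makes the following contributions.
\begin{enumerate}
\item We prove the main theorem of \cite{ding}, with its two constants corrected, from the standard quadratic bounds on the cost. We project the state onto the feasible set and follow the square root of its cost gap. The gradient step contracts this quantity, and every other term changes it by at most the norm of that term. No linearization or estimate of a nonsymmetric product is needed.
\item The same argument covers disturbances and vector-valued resources, allows larger stepsizes, and gives an explicit rate.
\item We show that each correction is necessary, and that our stepsize condition is exact on a family of examples.
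\end{enumerate}

The tools are known. The contraction in Lemma~\ref{lem}(iii) is the descent argument of \cite{xb} and \cite[Theorem 3.2]{nng}. The Lipschitz property in Lemma~\ref{lem}(ii) is the self-bounding property of nonnegative smooth functions; see \cite[Lemma 2.1]{sst}. Collecting errors in a nonnegative matrix is standard in gradient tracking \cite{ql}, and the splitting of the tracking variable into mean and disagreement follows \cite{ding}. What is new here is the choice of error measure for this algorithm.

\emph{Notation}: On $\R^{n\times u}$ we use the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a random matrix or scalar $v$, put $\|v\|_E=\sqrt{\E\|v\|^2}$. Let $\one$ be an all-ones vector and $L=I-\one\one^T/n$, so that $L$ is the orthogonal projection onto $\mathcal S=\{v\in\R^{n\times u}:\one^Tv=0\}$. Write $\check v=Lv$ and $\bar v=v-\check v$. The spectral radius is $\rho(\cdot)$, and the eigenvalues of a symmetric matrix are $\lambda_1\ge\dots\ge\lambda_n$. The semidefinite order is $\preceq$, and inequalities between vectors are entrywise.

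\section{Problem Formulation}
There are $n\ge2$ agents. Agent $i$ has a cost $f_i:\R^u\to\R$ and a demand $d_i\in\R^u$. Let $x$, $d$ and $\nabla f(x)$ be the $n\times u$ matrices with rows $x_i^T$, $d_i^T$ and $\nabla f_i(x_i)^T$. The problem is
\begin{equation}\label{prob}
\min_{x}\ f(x)=\sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad \one^Tx=\one^Td .
\end{equation}
We work under the assumptions of \cite{ding}.

\begin{assum}\label{a1}
Each $f_i$ is differentiable, and $\nabla f_i$ is $\varphi_i$-Lipschitz.
\end{assum}
\begin{assum}\label{a2}
Each $f_i$ is $\eta_i$-strongly convex, with $\eta_i>0$.
\end{assum}
\begin{assum}\label{a3}
The weight matrices $W(0),W(1),\dots$ are i.i.d., symmetric, nonnegative and doubly stochastic, with positive diagonal, and $\rho(\E W(k)-\one\one^T/n)<1$.
\end{assum}

Put
\[
\varphi=\max_i\varphi_i,\qquad \eta=\min_i\eta_i,\qquad
\gamma=1-\lambda_2(\E W(k)),\qquad \ell=1-\inf_k\lambda_n(W(k)).
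\]
The infimum, called $\underline\lambda_n$ in \cite{ding}, is almost surely constant because the matrices are i.i.d. We have $0<\gamma\le\ell$, and the Laplacian $A(k)=I-W(k)$ satisfies
\begin{equation}\label{lap}
A(k)=LA(k)=A(k)L,\qquad 0\preceq A(k)\preceq\ell I,\qquad \E A(k)\succeq\gamma L .
\end{equation}

\section{The Algorithm}
\subsection{Optimality conditions}
The feasible set of \eqref{prob} is the affine space $d+\mathcal S$. By strong convexity, $f$ has a unique minimizer $x^*$ on it. The gradient at $x^*$ is orthogonal to $\mathcal S$, that is, $L\nabla f(x^*)=0$.

\subsection{Deviation tracking with disturbances}
Given stepsizes $\alpha,\beta>0$ and any $x(0)\in\R^{n\times u}$, the algorithm of \cite{ding} sets $y(0)=x(0)-d$ and iterates
\begin{align}
x(k+1)&=x(k)+\zeta(k)-\alpha y(k)-\beta A(k)\nabla f(x(k)),\label{algx}\\
y(k+1)&=W(k)y(k)+x(k+1)-x(k).\label{algy}
\end{align}
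Here $\zeta(k)$ is a random disturbance.

\begin{assum}\label{a4}
For some $m_\zeta>0$ and $q_\zeta\in(0,1)$, and for all $k$, we have $\|\zeta(k)\|_E\le m_\zeta q_\zeta^k$, and $W(k)$ is independent of $(x(k),y(k))$.
\end{assum}

The independence is also used in the proof of \cite[Theorem 2]{ding}. It holds whenever the disturbance does not anticipate future link failures. The undisturbed algorithm, $\zeta=0$, satisfies Assumption~\ref{a4} for every $q_\zeta$.

\section{Convergence Analysis}
Define
\begin{equation}\label{const}
b=\beta\varphi\ell,\qquad
\tau=\sqrt{1-\beta\eta\gamma(2-b)},\qquad
\sigma=\sqrt{\lambda_1\big(L\,\E\{(W(k)-\alpha I)^2\}\,L\big)} .
\end{equation}
The number $\tau$ is real because $0<\beta\eta\gamma\le b$ and $b(2-b)\le1$. By the definition of $\sigma$,
\begin{equation}\label{mix}
\|(W(k)-\alpha I)v\|_E\le\sigma\|v\|\qquad\text{for every fixed }v\in\mathcal S .
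\end{equation}
We measure the error of a feasible point $z$ by
\[
h(z)=\sqrt{2\big(f(z)-f(x^*)\big)/\varphi}\,.
\]

\begin{lem}\label{lem}
Under Assumptions \ref{a1}--\ref{a3}, every fixed feasible $z$ satisfies
\begin{enumerate}
\item[(i)] $\|L\nabla f(z)\|\le\varphi h(z)$ and $\|z-x^*\|\le\sqrt{\varphi/\eta}\,h(z)$;
\item[(ii)] $h(z+v)\le h(z)+\|v\|$ for all $v\in\mathcal S$;
\item[(iii)] $\|h(z-\beta A(k)\nabla f(z))\|_E\le\tau h(z)$, provided that $b\le2$.
\end{enumerate}
\end{lem}
The proof, given in the Appendix, consists of substitutions into the quadratic bounds on $f$.

\begin{thm}\label{main}
Let Assumptions \ref{a1}--\ref{a4} hold, and let $\alpha,\beta>0$ satisfy
\begin{equation}\label{range}
\sigma<1,\qquad b<2,\qquad \alpha b<(1-\sigma)(1-\tau).
\end{equation}
Let $r$ be the larger root of $(t-\sigma)(t-\tau)=\alpha b$. Then $q_0=\max\{r,|1-\alpha|\}<1$. Moreover, for every $x(0)$ and every $q\in(q_0,1)$ with $q\ge q_\zeta$, there is $m>0$ such that
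\begin{equation}\label{concl}
\|x(k)-x^*\|_E+\|y(k)\|_E+\|L\nabla f(x(k))\|_E\le mq^k\qquad\text{for all }k\ge0 .
\end{equation}
\end{thm}

\begin{proof}
We omit the index $k$ and mark time $k+1$ by a superscript $+$.

First, average \eqref{algx} and \eqref{algy} over the agents. Since $y(0)=x(0)-d$, this gives
\begin{equation}\label{mean}
\bar y=\bar x-\bar d,\qquad \bar y^+=(1-\alpha)\bar y+\bar\zeta .
\end{equation}
Hence $z=x-\bar y=\check x+\bar d$ is feasible. Applying $L$ to \eqref{algx} and \eqref{algy} gives
\begin{align}
z^+&=\big(z-\beta A\nabla f(z)\big)-\alpha\check y+e,\label{z}\\
\check y^+&=(W-\alpha I)\check y-\beta A\nabla f(z)+e,\label{y}
\end{align}
where $e=\check\zeta-\beta A(\nabla f(x)-\nabla f(z))$. By \eqref{lap} and Assumption~\ref{a1}, $e\in\mathcal S$ and $\|e\|\le\|\zeta\|+b\|\bar y\|$.

Next, apply Lemma~\ref{lem}(ii) to \eqref{z}. In \eqref{y}, use $\|\beta A\nabla f(z)\|\le\beta\ell\|L\nabla f(z)\|\le b\,h(z)$. We obtain
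\begin{align*}
h(z^+)&\le h\big(z-\beta A\nabla f(z)\big)+\alpha\|\check y\|+b\|\bar y\|+\|\zeta\|,\\
\|\check y^+\|&\le b\,h(z)+\|(W-\alpha I)\check y\|+b\|\bar y\|+\|\zeta\| .
\end{align*}
Since $W$ is independent of $(x,y)$, Lemma~\ref{lem}(iii) and \eqref{mix} apply conditionally on $(x,y)$. Let $p=(\|h(z)\|_E,\|\check y\|_E,\|\bar y\|_E)^T$. The triangle inequality for $\|\cdot\|_E$, applied to the last two bounds and to \eqref{mean}, yields
\begin{equation}\label{key}
p^+\le Mp+\|\zeta\|_E\one,\qquad
M=\begin{bmatrix}\tau&\alpha&b\\ b&\sigma&b\\ 0&0&|1-\alpha|\end{bmatrix}.
\end{equation}

The matrix $M$ is block triangular, so $\rho(M)=q_0$. By \eqref{range} we have $\sigma,\tau<1$ and $(t-\sigma)(t-\tau)>\alpha b$ for all $t\ge1$, so $r<1$. Also $\alpha-1\le\sigma<1$, by \eqref{mix} and $\|Wv\|\le\|v\|$. Thus $q_0<1$. As $M$ is nonnegative, iterating \eqref{key} gives
\[
q^{-k}p(k)\le(M/q)^kp(0)+\frac{m_\zeta}{q}\sum_{j=0}^{\infty}(M/q)^j\one ,
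\]
which is bounded in $k$ because $\rho(M/q)<1$. Finally, $\|y\|\le\|\check y\|+\|\bar y\|$, and Lemma~\ref{lem}(i) gives
\begin{equation}\label{back}
\|x-x^*\|\le\sqrt{\varphi/\eta}\,h(z)+\|\bar y\|,\qquad
\|L\nabla f(x)\|\le\varphi\big(h(z)+\|\bar y\|\big).
\end{equation}
This proves \eqref{concl}.
\end{proof}

We now recover Theorems 1 and 2 of \cite{ding}, with the constants $s_1$ and $K_2$ corrected.

\begin{cor}\label{cor}
Put $\lambda_{2s}=\lambda_2(\E\{W(k)^2\})$ and
\[
K_1=\frac{\eta\gamma\,[\varphi+(n-1)\eta]}{\sqrt{n[\varphi^2+(n-1)\eta^2]}},\quad
K_2=\varphi\ell,\quad
s_1=\sqrt{\alpha^2+2\alpha+\lambda_{2s}},\quad
s_2=\sqrt{1+\beta^2K_2^2-2\beta K_1}.
\]
Let Assumptions \ref{a1}--\ref{a4} hold, and let $\alpha,\beta>0$ satisfy
\begin{equation}\label{old}
\alpha<\sqrt{2-\lambda_{2s}}-1,\qquad \beta<\frac{2K_1}{K_2^2},\qquad
\alpha\beta\varphi\ell<(1-s_1)(1-s_2).
\end{equation}
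Then for every $x(0)$, \eqref{concl} holds with some $m>0$ and $q\in(0,1)$.
\end{cor}

\begin{proof}
The first two conditions in \eqref{old} say that $s_1<1$ and $s_2<1$. Since $W(k)\succeq-I$, we have $\sigma\le s_1$. The Cauchy--Schwarz inequality gives $K_1\le\eta\gamma$, and clearly $\eta\gamma\le K_2$. Hence
\[
\tau^2=1-2\beta\eta\gamma+\beta^2\eta\gamma K_2\le s_2^2<1,
\]
and in particular $b<2$. Therefore \eqref{old} implies \eqref{range}.
\end{proof}

\begin{rem}
In \cite{ding}, $s_1$ is printed without the square root, although it is used there as a contraction factor for the unsquared norm $\|\cdot\|_E$. Also, $K_2$ is printed as $\varphi(1-\lambda_n(\E W(k)))$, although the second-moment estimate in \cite[Appendix B]{ding} produces $\varphi\ell$. These are the only changes to the stepsize condition. Section~V shows that neither can be omitted.
\end{rem}

\begin{rem}
Admissible stepsizes always exist. Since $W(k)$ has positive diagonal, its eigenvalues lie in $(-1,1]$. So if $v\in\mathcal S$ and $\|W(k)v\|_E=\|v\|$, then $A(k)v=0$ almost surely, and $v=0$ by \eqref{lap}. Thus $\lambda_{2s}<1$. Consequently, every $\beta\in(0,2/K_2)$ satisfies \eqref{range} once $\alpha$ is small enough. This bound on $\beta$ exceeds the one in \eqref{old} by the factor $K_2/K_1\ge\varphi\ell/(\eta\gamma)$.
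\end{rem}

\begin{rem}
Slightly uncoordinated stepsizes act as one more disturbance. Suppose that agent $i$ uses $\alpha_i,\beta_i$, where $|\alpha_i-\alpha|\le\epsilon\alpha$, $|\beta_i-\beta|\le\epsilon\beta$, and $(\alpha,\beta)$ satisfies \eqref{range}. By \eqref{back}, this adds to $\zeta$ a term of norm at most $\epsilon\alpha\|y\|+\epsilon b(h(z)+\|\bar y\|)$. The derivation of \eqref{key} did not use the decay of $\zeta$, so \eqref{key} holds with $M$ replaced by $M+\epsilon\one[\,b,\ \alpha,\ \alpha+b\,]$. Linear convergence follows whenever this matrix has spectral radius below $1$, in particular for small $\epsilon$. We make no claim about the separate conditions of \cite[Theorems 3--5]{ding}.
\end{rem}

\section{Numerical Examples}
Take $n=2$, $u=1$, $f_i(t)=t^2/2$, $d=0$, $\zeta=0$ and $x(0)=(1,-1)^T$. Fix $\ell\in[1,2)$ and $\theta\in(0,1]$. Independently at each step, the link works with probability $\theta$, in which case $W(k)=I-\ell L$; otherwise $W(k)=I$. Assumptions \ref{a1}--\ref{a4} hold, with
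\[
\eta=\varphi=1,\qquad \gamma=K_1=\theta\ell,\qquad \lambda_{2s}=1-\theta\ell(2-\ell).
\]
The printed value of $K_2$ is $\theta\ell$, and the corrected value is $\ell$.

Both $x(k)$ and $y(k)$ stay in $\mathcal S$. The pair $(x_1,y_1)^T$ starts at $\one$, and whenever the link works it is multiplied by $-N$, where
\[
N=\begin{bmatrix}b-1&\alpha\\ b&\ell-1+\alpha\end{bmatrix}.
\]
Suppose that $b\ge1$. Then $N$ is nonnegative and irreducible, so it has a positive eigenvector $w\le\one$ with eigenvalue $\rho(N)$, and $N^k\one\ge\rho(N)^kw$. With probability $\theta^k$ the link works in all of the first $k$ steps. Hence, for some $c>0$,
\begin{equation}\label{low}
\min\big\{\|y(k)\|_E,\ \|L\nabla f(x(k))\|_E\big\}\ge c\big(\sqrt\theta\,\rho(N)\big)^k .
\end{equation}

\subsection{Necessity of the two corrections}
First, keep the printed $K_2$, and take $\ell=1$, $\theta=0.2$, $\alpha=0.01$ and $\beta=5$. Then $s_2=0$ and $\alpha^2+2\alpha+\lambda_{2s}=0.8201$. With or without the square root, $1-s_1>0.09>0.05=\alpha b$, so \eqref{old} holds. But $\rho(N)\ge b-1=4$, so $\sqrt\theta\,\rho(N)>1$ and the algorithm diverges in mean square.

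Next, correct $K_2$ but keep the printed $s_1$. Take $\ell=1.9$, $\theta=0.999$, $\alpha=0.06$ and $\beta=1/1.9$. Then $b=1$, $s_1=0.93379$ and $s_2=\sqrt{0.002}$. Thus $(1-s_1)(1-s_2)>0.063>\alpha b$, so \eqref{old} holds. But $\rho(N)=0.48+\sqrt{0.2904}>1.018$, and \eqref{low} again shows divergence.

\subsection{Tightness of Theorem \ref{main}}
Let $\theta=1$ and $b\ge1$. Then $\tau=b-1$ and $\sigma=\ell-1+\alpha$, so $N$ is exactly the upper left block of $M$, and $\rho(N)=r$. By \eqref{low}, the error decays no faster than $r^k$. If \eqref{range} fails, then $r\ge1$. On this family, \eqref{range} is therefore necessary and sufficient for convergence.

The same family explains why our rate differs from the expression
\[
\max\Big\{s_1+\frac{\alpha b}{1-s_2},\ s_2+\frac{\alpha b}{1-s_1},\ |1-\alpha|\Big\}
\]
in \cite[Corollary 1]{ding}. For $\ell=1.9$, $\beta=1$ and $\alpha=0.0048$, and with either version of $s_1$, condition \eqref{old} holds and this expression is below $0.9966$. However, $r>0.9979$, so the expression is not a valid rate. By continuity and \eqref{low}, this persists for $\theta$ slightly below $1$.

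\subsection{Comparison with the original argument}
Correcting the constants does not by itself repair the proof in \cite{ding}. That proof rests on the claim \cite[Lemma 2]{ding} that $\|(I-\beta L\Gamma A(k))v\|_E\le s_2\|v\|$ for $v\in\mathcal S$ and diagonal $\Gamma$ with $\eta_i\le\Gamma_{ii}\le\varphi_i$. Let $P$ be the Laplacian of the path $1$--$2$--$3$, and let $\E A(k)$ be a positive multiple of $P$. For $\Gamma=\mathrm{diag}(28,1,1)$ and $v=(1,2,-3)^T$, we have $Pv=(-1,6,-5)^T$ and $v^T\Gamma Pv=-1$. Hence
\[
\|(I-\beta L\Gamma A(k))v\|_E^2\ge\|v\|^2-2\beta\,v^T\Gamma\,\E\{A(k)\}\,v>\|v\|^2
\]
for every $\beta>0$, whereas $s_2<1$ for small $\beta$. So an arbitrarily small gradient step can increase the disagreement among marginal costs, even though it decreases $h$.

\section{Conclusion}
We proved that the deviation-tracking algorithm converges linearly in mean square under random link failures and decaying disturbances. With the square root of the projected cost gap as error measure, the analysis reduces to the single inequality \eqref{key}. The resulting range of stepsizes contains the corrected range of \cite{ding} and is exact on a family of two-agent networks. It would be interesting to determine the exact range for general random networks.

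\appendix[Proof of Lemma \ref{lem}]
Put $g=L\nabla f(z)$. For $v\in\mathcal S$, the point $z+v$ is feasible and $\langle\nabla f(z),v\rangle=\langle g,v\rangle$. Since $f$ is $\eta$-strongly convex with $\varphi$-Lipschitz gradient,
\begin{equation}\label{quad}
\eta\|v\|^2\le\varphi h(z+v)^2-\varphi h(z)^2-2\langle g,v\rangle\le\varphi\|v\|^2 .
\end{equation}

(i) The upper bound with $v=-g/\varphi$ gives $0\le\varphi h(z)^2-\|g\|^2/\varphi$, that is, $\|g\|\le\varphi h(z)$. At the base point $x^*$, both $h$ and the projected gradient vanish. There the lower bound with $v=z-x^*$ gives $\eta\|z-x^*\|^2\le\varphi h(z)^2$.

(ii) By the upper bound and (i), $h(z+v)^2\le h(z)^2+2h(z)\|v\|+\|v\|^2$.

(iii) The lower bound with $v=x^*-z$ gives
\[
\varphi h(z)^2\le-2\langle g,v\rangle-\eta\|v\|^2\le\|g\|^2/\eta .
\]
Write $A=A(k)$. By \eqref{lap}, $A\nabla f(z)=Ag\in\mathcal S$ and $\|Ag\|^2\le\ell\langle g,Ag\rangle$. So the upper bound with $v=-\beta Ag$ gives
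\[
\varphi h(z-\beta Ag)^2\le\varphi h(z)^2-\beta(2-b)\langle g,Ag\rangle .
\]
Taking expectations and using $\E\langle g,Ag\rangle\ge\gamma\|g\|^2\ge\gamma\eta\varphi h(z)^2$ proves (iii). \hfill$\square$

\end{document}
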